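# Learning a Union of Subspaces Under Heavy Noise: Minimax Rate, Clustering Threshold and Effective Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often modeled as lying on a union of $K$ subspaces of dimension $d$ in $\mathbb R^D$. For unit-norm signals, the standard guarantees for subspace clustering need a noise variance per coordinate of at most about $(dD)^{-1/2}$. We determine the minimax risk of learning the subspaces from $n$ unlabeled samples for every variance $\sigma^2\le d^{-1/2}$. The subspaces are incoherent, the unit vectors on them are arbitrary, and all parameters are polynomially bounded in $D$. Up to logarithmic factors, the risk is
$$\min\Big\{1,\ \sigma^2\Big(\frac{KdD}{n\Delta}+\sqrt{\frac{Kd^2D}{n\Delta}}\Big)\Big\},$$
where $\Delta\in[1/K,1]$ is an explicit *effective mass*. The risk with labels is the same expression with $\Delta=1$, so an unlabeled sample is worth $\Delta$ labeled ones. This holds even when almost no sample can be assigned to its subspace. In the semi-random model, we also show that clustering has a sharp threshold at $\sigma^{-2}-d\log(1+\sigma^{-2}/d)=2\log K$, and that the threshold is reached in polynomial time from polynomially many samples.

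## 1 Introduction

Unions of low-dimensional subspaces are a classical model for images and motion data (Vidal et al., 2005; Elhamifar and Vidal, 2013). They have lately been adopted in the theory of diffusion models (Wang et al., 2024; Yang et al., 2026). To use the model, one must first find the subspaces from noisy samples whose labels are unknown.

The statistical cost of this step is well understood only under mild noise. Suppose the signals have unit norm and the noise is $\mathcal N(0,\sigma^2I_D)$. Soltanolkotabi et al. (2014) handle $\sigma^2$ up to order $1/D$. Heckel and Bölcskei (2015) and Wang and Xu (2016) reach about $(dD)^{-1/2}$. These methods group the samples first, so they give no guarantee once the groups overlap. Fitting $K$ subspaces by least squares avoids a separate grouping step, but it targets the best fit to the *noisy* distribution, which need not be the true union. To our knowledge, two basic questions have remained unanswered:

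*How much noise can subspace clustering tolerate?*

*Beyond that level, can the subspaces still be learned, and what is an unlabeled sample worth?*

We answer both for incoherent subspaces, starting from an idea of Yang et al. (2026). They study score matching with the subspaces given. Writing $r_k$ for the responsibility of a mixture component of weight $\pi_k$, they split the Hessian into two parts. The diagonal blocks are weighted by the effective mass $\mathbb E r_k^2=\pi_k-\sum_{l\ne k}\mathbb E r_kr_l$. The rest is an overlap term, controlled by Weyl's inequality when the overlap is small. We show that the effective mass also governs the learning of the subspaces themselves, even when the overlap is almost total.

### 1.1 Our Contribution

**An Estimator That Needs No Clustering.** We give each candidate subspace a gate and an expert. The mean of the expert is a high power of the projection of the *clean* signal. This makes the interference between subspaces a small perturbation, however much the noisy components overlap (Theorem 4.3).

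**Effective Mass and the Minimax Rate.** We prove a matching lower bound, in which the information per sample is proportional to $\sum_k\mathbb E r_k^2$ (Theorem 5.2). The resulting rate is tight up to logarithms in all of $n,K,d,D,\sigma$.

**Sharp Clustering Threshold.** In the semi-random model we find the exact noise threshold for clustering (Theorem 6.2). In variance, it exceeds the guarantees above by a factor of about $\sqrt D$.

## 2 Related Work

**Subspace Clustering and Recovery.** The semi-random model is due to Soltanolkotabi and Candès (2012). The clustering results cited above tolerate less noise than ours, but they use fewer samples and allow intersecting subspaces. Lerman and Zhang (2011) study energy minimization, with an error that depends on the noise level. Canas et al. (2012) bound the reconstruction error of $K$-flats. Nokleby et al. (2015) study classification when the subspaces are known. Algebraic methods decompose moments under nondegeneracy conditions (Vidal et al., 2005; Bafna et al., 2022; Chandra et al., 2024), without identifying the optimal sample size.

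**Learning Mixtures Without Reliable Labels.** The closest statistical work is Romanov et al. (2022), on Gaussian mixtures with $K$ random point centers. They show that labels are essentially free below channel capacity. Above capacity they prove an overhead of order at least $\sqrt{\log K/\log\log K}$ at positive rate, with no matching upper bound. Like them, we use mutual information for lower bounds. Our components are subspaces carrying arbitrary unknown points, so the model has no finite-dimensional likelihood.

**Borrowed Tools.** Splitting one Gaussian observation into independent copies is known as data fission (Leiner et al., 2025). The threshold tradeoff that defines $\Delta$ resembles the one in sparse mixture detection (Donoho and Jin, 2004). Our polynomial-time step adapts tensor decomposition by random contraction and lifting (Leurgans et al., 1993; Bhaskara et al., 2014). From Yang et al. (2026) we take the idea described above, but we rely on none of their theorems.

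## 3 Preliminaries

Let $P_W$ be the orthogonal projector onto a subspace $W$. A *Haar* subspace is a uniformly random one. We write $\chi_d^2(s)$ for a noncentral chi-square variable with $d$ degrees of freedom and mean $d+s$.

### 3.1 Noisy Multi-Subspace Modeling

An *arrangement* is a tuple $V=(V_1,\dots,V_K)$ of $d$-dimensional subspaces of $\mathbb R^D$. Its *coherence* is $\max_{k\ne l}\|P_{V_k}P_{V_l}\|$. The signals are unknown unit vectors $x_i\in V_{k_i}$ with unknown labels $k_i$. Put $S=\sigma^{-2}$. After rescaling, we observe
$$y_i=\sqrt S\,x_i+z_i,\qquad z_i\overset{\text{iid}}\sim\mathcal N(0,I_D),\qquad i=1,\dots,n.$$
The numbers $K,d,S$ and the constants below are known.

**Assumption 3.1.** For fixed $\kappa\ge1$ and $\gamma\in(0,1/3)$,
$$2\le K\le D^\kappa,\qquad 2\le d\le D^{1-3\gamma},\qquad \sqrt d\le S\le D^\kappa,$$
and $V$ has coherence at most $\mu=D^{-\gamma}$.

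This assumption is in force throughout, and $D$ is sufficiently large. Constants $c,C$ depend only on $\kappa$ and $\gamma$. Put $\Lambda=\log D$. We write $a\lessapprox b$ if $a\le\Lambda^Cb$, and $a\approx b$ if this holds in both directions. A quantity is *negligible* if it is eventually smaller than every fixed negative power of $D$.

The assumption allows $Kd\gg D$. By a standard net argument, independent Haar subspaces have coherence at most $C\sqrt{(d+\Lambda^2)/D}\le\mu$, except with negligible probability.

An estimator may return any arrangement $\widehat V$. Its loss is the reconstruction error of the clean signals,
$$\mathcal L(\widehat V)=\frac1n\sum_{i=1}^n\min_k\operatorname{dist}^2(x_i,\widehat V_k).$$
Let $\mathcal R_n=\inf_{\widehat V}\sup_{V,(x_i)}\mathbb E\mathcal L(\widehat V)$. Let $\mathcal R_n^{\rm lab}$ be the same quantity when the labels are also observed. Both will be expressed through
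$$\rho(n)=\min\Big\{1,\ \frac1S\Big(\frac{KdD}{n}+\sqrt{\frac{Kd^2D}{n}}\Big)\Big\}.$$

In the *semi-random model*, the pairs $(k_i,x_i)$ are i.i.d., $k_i$ is uniform, and $x_i$ is uniform on the unit sphere of $V_{k_i}$.

### 3.2 The Effective Mass

Let $\psi(\theta)=-\theta-\frac12\log(1-2\theta)$. For $u\ge0$, the Chernoff exponent of the event $\chi^2_d(s)>d+u$ is
$$J_{d,s}(u)=\sup_{0\le\theta<1/2}\Big\{\theta u-d\psi(\theta)-\frac{s\theta}{1-2\theta}\Big\}.$$
In the central case it equals $J_d(u):=J_{d,0}(u)=\frac12\big[u-d\log(1+u/d)\big]$. Define
$$\mathsf E(d,s)=\min_{u\ge0}\max\big\{J_{d,s}(u),\ \log K+2J_{d,s}(u)-J_d(u)\big\},\qquad \Delta=e^{-\mathsf E(d,S)}.\tag{1}$$

To interpret (1), consider the gate $\|P_{V_k}y\|^2>d+u$. Suppose it accepts a fraction $\alpha$ of its own samples and a fraction $\beta$ of the others. Its recall times its precision is about $\alpha^2/(\alpha+K\beta)$, and $\Delta$ is the best such value up to logarithms.

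Taking $u=0$ shows that $1/K\le\Delta\le1$. Since $J_{d,S}(u)=0$ exactly when $u\le S$, we have $\Delta=1$ exactly when $J_d(S)\ge\log K$.

We call the noise *heavy* if $S<\Lambda^2\sqrt d$, and *light* otherwise. Directly from the definitions,
$$\text{light noise: }\ \Delta=1;\qquad\quad\text{heavy noise: }\ \rho(n\Delta)\approx\min\Big\{1,\sqrt{\frac{KdD}{n\Delta}}\Big\}.\tag{2}$$

**Remark 3.2 (An explicit case).** Let $K\to\infty$, $d/\log K\to\infty$ and $S^2=4\tau d\log K$ with $\tau>0$ fixed. On the relevant range, $J_{d,s}(u)=(1+o(1))(u-s)_+^2/(4d)$. Then (1) gives $\Delta=K^{-e(\tau)+o(1)}$, where
$$e(\tau)=\begin{cases}1-2\tau,&\tau\le1/3,\\ (1-\tau)^2/(4\tau),&1/3\le\tau\le1,\\ 0,&\tau\ge1.\end{cases}$$

## 4 Escape the Overlap Barrier With Gated Experts

This section constructs the estimator. We first apply the diagonal-plus-perturbation argument to tensor powers of the subspaces.

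**Lemma 4.1 (Lifted Overlap).** Let $U$ have coherence at most $\nu$. For every unit vector $x$, set $T\subseteq[K]$ and integer $j\ge1$,
$$\sum_{k\in T}\|P_{U_k}x\|^{2j}\le1+|T|\nu^j.$$

Fix the constant $m=\lceil12\kappa/\gamma\rceil$, so that
$$K(2\mu)^{m-1}\le D^{-10\kappa}.\tag{3}$$
At this power the subspaces hardly interfere. However, an unbiased estimate of $\|P_Wx\|^{2m}$ collects noise from the samples of all $K$ subspaces. A gate removes as much of that noise as possible.

**Lemma 4.2 (Gate).** Let $(1-1/\Lambda)S\le s\le S$. There is $u\ge s$ such that the increasing function $\alpha(t)=\Pr(\chi_d^2(st)>d+u)$ satisfies
$$\frac1{\alpha(1)}+\frac{K\alpha(\Lambda^{-2})}{\alpha(1)^2}\lessapprox\frac1\Delta.$$

**The estimator.** Let $\mathcal W$ be a $\delta$-net of the $d$-dimensional subspaces in the distance $\|P_W-P_{W'}\|$, with $\delta=D^{-4\kappa}$ and $\log|\mathcal W|\le CdD\Lambda$. Let $\mathcal U\subseteq\mathcal W^K$ consist of the arrangements of coherence at most $2\mu$. It contains the rounding $\widetilde V$ of $V$ to the net.

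Put $S_0=(1-1/\Lambda)S$ and $S_1=\dots=S_m=S/(m\Lambda)$. Append $m$ fresh standard Gaussian vectors to $y_i$. Mix these $m+1$ vectors by an orthogonal matrix whose first column is $(\sqrt{S_j/S})_{j=0}^m$. This produces independent copies $y_i^{(j)}\sim\mathcal N(\sqrt{S_j}\,x_i,I_D)$.

Take $u$ and $\alpha$ from Lemma 4.2 with $s=S_0$, and define
$$f_i(W)=\underbrace{\mathbf 1\big\{\|P_Wy_i^{(0)}\|^2>d+u\big\}}_{\text{gate}}\ \underbrace{\prod_{j=1}^m\operatorname{clip}\Big(\frac{\|P_Wy_i^{(j)}\|^2-d}{S_j}\Big)}_{\text{expert}},$$
where clip truncates to $[-\Lambda^3,\Lambda^3]$. The *gated estimator* maximizes $\sum_i\sum_kf_i(U_k)$ over $U\in\mathcal U$.

**Theorem 4.3 (Upper Bound).** Let $Kd\le n\le D^\kappa$. For all signals, the gated estimator satisfies
$$\mathbb E\mathcal L(\widehat V)\lessapprox\sqrt{\frac{KdD}{n\Delta}}.$$
Moreover, $\mathcal R_n\lessapprox\rho(n\Delta)$ and $\mathcal R_n^{\rm lab}\lessapprox\rho(n)$.

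The theorem assumes nothing about cluster sizes or about how the unit vectors are spread within a subspace. They may be multi-modal or degenerate.

*Proof Overview.* Up to a negligible error, $\mathbb Ef_i(W)=\alpha(t)t^m$ with $t=\|P_Wx_i\|^2$. By Lemma 4.1, the expected objective at $U$ is at most about $n\alpha(1)(1-\mathcal L(U))$, and $\widetilde V$ nearly attains $n\alpha(1)$. Lemma 4.2 controls the fluctuations. Under light noise, least squares over $\mathcal U$ gives the faster rate. See Appendix B.

## 5 Effective Mass and the Matching Lower Bound

In the semi-random model, let $r_k(y)$ be the posterior probability of label $k$ given $y$ and $V$. The total effective mass is
$$M=\sum_k\mathbb E\,r_k(y)^2=1-\sum_{k\ne l}\mathbb E\,r_k(y)r_l(y).$$

**Lemma 5.1 (Effective Mass).** For independent Haar subspaces, with the expectation also taken over $V$, we have $M\approx\Delta$.

**Theorem 5.2 (Minimax Rate).** For $Kd\le n\le D^\kappa$,
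$$\mathcal R_n\approx\rho(n\Delta)\qquad\text{and}\qquad\mathcal R_n^{\rm lab}\approx\rho(n).$$

*Proof Overview.* We give each subspace a strong part, which is revealed, and a weak part, which must be learned. Given the strong coordinates of a sample, its weak coordinates follow a mixture with weights $r_k$. The weak parts are independent, so the variance of this mixture density is proportional to $\sum_kr_k^2$. This bounds the information in one sample. See Appendix C.

## 6 Recovery Guarantee and Clustering Threshold

This section concerns the semi-random model, and places no upper bound on $n$. Limits are taken as $D\to\infty$. The proofs are in Appendix D.

### 6.1 Recovery of the Individual Subspaces

Define
$$\operatorname{err}(\widehat V)=\min_\pi\frac1K\sum_k\frac{\|P_{V_k}-P_{\widehat V_{\pi(k)}}\|_F^2}{2d},$$
where $\pi$ ranges over permutations. The next result shows that the price $1/\Delta$ is paid on typical instances too.

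**Theorem 6.1 (Sample Complexity).** There is a constant $C$ such that:

(a) If $n\ge\Lambda^CKdD/\Delta$, an estimator of coherence at most $2\mu$ achieves $\mathbb E\operatorname{err}(\widehat V)=o(1)$, uniformly in $V$.

(b) If the noise is heavy, the subspaces are independent Haar, and $n\le\Lambda^{-C}KdD/\Delta$, every estimator has $\mathbb E\operatorname{err}(\widehat V)\ge1/8$.

### 6.2 Recovery of the Labels

The *accuracy* of a clustering into $K$ groups is the fraction of correct labels under the best permutation.

**Theorem 6.2 (Sharp Threshold).** Fix $\eta\in(0,1)$. Let $K\to\infty$ and $n\ge\Lambda^CKdD$, for a sufficiently large constant $C$.

(a) If $J_d(S)\ge(1+\eta)\log K$, expected accuracy $1-o(1)$ is achievable. If also $n\ge D^C$, it is achievable in polynomial time, in real arithmetic with eigendecompositions.

(b) If $J_d(S)\le(1-\eta)\log K$, every method has expected accuracy $o(1)$, even if it knows $V$.

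The critical variance is asymptotic to $1/(2\sqrt{d\log K})$ when $d\gg\log K$, and to $1/(2\log K)$ when $d\ll\log K$.

## 7 Conclusion

For incoherent unions of subspaces, removing the labels multiplies the effective sample size by the effective mass $\Delta$. The clustering threshold is the point where $\Delta$ drops below one. Past that point the subspaces remain learnable, at a cost of at most a factor $K$ up to logarithms.

**Future work and limitation.** The sample-optimal estimators use exhaustive search, and the polynomial-time method is not claimed to be sample-optimal. The exponent of the logarithmic factor grows with $\kappa/\gamma$. We do not determine the rate for subspaces of constant coherence or for $\sigma^2\gg d^{-1/2}$.

# Appendix

Besides textbook concentration and information inequalities, we use four known facts.

- **(F1)** The density of $\chi^2_d(s)$ is log-concave for $d\ge2$ (see Yu, 2011).
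- **(F2)** A log-concave density on $\mathbb R$ with mean 0 and variance 1 is at least an absolute constant $c>0$ on $[-c,c]$ (Lovász and Vempala, 2007).
- **(F3)** Under the standard Gaussian measure, the Ornstein–Uhlenbeck operator satisfies $\|T_a g\|_q\le\|g\|_2$ for $q\ge2$ and $a^2=1/(q-1)$ (Nelson, 1973).
- **(F4)** If $w$ is uniform on the unit sphere of $\mathbb R^j$, then $\mathbb Ee^{\lambda w_1}\le e^{\lambda^2/(2j)}$.

## A Tail Estimates and the Gate

The exponent $J_{d,s}(u)$ is nondecreasing in $u$ and nonincreasing in $d$ and $s$. From $J_d(u)=\frac12\int_0^u\frac{w}{d+w}\,dw$ we get
$$\frac{u^2}{4(d+u)}\le J_d(u)\le\frac{u^2}{2(d+u)},\qquad J_d(au)\ge a^2J_d(u)\quad(0\le a\le1).\tag{4}$$

**Lemma A.1.** Let $u\ge0$ and $J=J_{d,s}(u)$. Then $\Pr(\chi^2_d(s)>d+u)\le e^{-J}$. If $d\ge2$ or $s=0$, this probability is also at least $ce^{-J}/(1+J)$.

*Proof.* The upper bound is Chernoff's. For the lower bound, monotonicity lets us assume $u\ge s$. Let $\theta$ be optimal and put $v=1/(1-2\theta)$. Then $d+u=dv+sv^2$ and
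$$J=\frac d2(v-1-\log v)+\frac s2(v-1)^2\ge\frac{(v-1)^2(d+2sv)}{4v}.$$

Tilting by $e^{\theta x}$ turns the law into that of $v\chi^2_d(vs)$, which has mean $d+u$ and variance $\varsigma^2=v^2(2d+4sv)$. The display gives $\theta^2\varsigma^2\le2vJ$ and $v\le2+4J$. Hence $\theta\varsigma\le C(1+J)$.

By (F1) and (F2), the tilted density is at least $c/\varsigma$ within distance $c\varsigma$ of its mean. For $d=1$ and $s=0$ the same holds by scaling. Undoing the tilt, the probability is at least
$$e^{-J}\int_0^{c\varsigma}\frac c\varsigma\, e^{-\theta w}\,dw\ge\frac{c'e^{-J}}{1+\theta\varsigma}.\qquad\square$$

From now on put $b=\max\{1,\lfloor d/\Lambda\rfloor\}$, so that $d/(2\Lambda)\le b\le d-1$.

**Lemma A.2.**

(a) For $0\le a\le1$, $\ \mathsf E(d,aS)\le\mathsf E(d,S)+4(1-a)\log K$.

(b) For $d'\in\{d,d-b\}$ and $0\le s\le S$, $\ e^{-\mathsf E(d',s)}\lessapprox\Delta$.

(c) For $0<a<1$, $\ J_{d,a^2u}(u)\ge(1-3a)J_d(u)$.

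*Proof.* (a) Let $u$ attain $\mathsf E(d,S)$, and put $J=J_{d,S}(u)\le\log K$. Since $\psi\ge0$, we have $J_{d,aS}(au)\le aJ$. Evaluate (1) for $(d,aS)$ at $au$. The first entry is at most $J$. By (4), the second is at most
$$a^2\big(\log K+2J-J_d(u)\big)+(1-a^2)\log K+2a(1-a)J\le\mathsf E(d,S)+4(1-a)\log K.$$

(b) For $d'=d$ this is monotonicity in $s$. Let $d'=d-b$, and let $u$ attain $\mathsf E(d',s)$. We may assume $J_{d'}(u)\le3\log K$. Otherwise lower $u$ until equality holds: the first entry of (1) does not increase, and the second is then nonpositive.

We have $J_{d,S}(u)\le J_{d',s}(u)$ and
$$J_{d'}(u)-J_d(u)=\frac12\int_0^u\frac{bw\,dw}{(d'+w)(d+w)}\le\min\Big\{\frac bdJ_{d'}(u),\ \frac b2\log\Big(1+\frac ud\Big)\Big\}.$$
If $d\ge\Lambda$, the first bound is at most $3\kappa$. If $d<\Lambda$, then $b=1$ and (4) gives $u\le C\Lambda$, so the second is at most $C\log\Lambda$. Thus $\mathsf E(d,S)\le\mathsf E(d',s)+C\log\Lambda$.

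(c) The optimizer for $J_d(u)$ is $\theta_*=u/(2(d+u))$, and $\theta_*u\le2J_d(u)$ by (4). Take $\theta=(1-a)\theta_*$. Convexity of $\psi$ gives $\theta u-d\psi(\theta)\ge(1-a)J_d(u)$. Also $1-2\theta\ge a$, so $a^2u\theta/(1-2\theta)\le2aJ_d(u)$. $\square$

**Proof of Lemma 4.2.** Let $u$ attain $\mathsf E(d,s)$. We may take $u\ge s$, because $J_{d,s}$ vanishes on $[0,s]$. Put $J=J_{d,s}(u)\le\log K$. Lemma A.2(a) gives $\mathsf E(d,s)\le\mathsf E(d,S)+4\kappa$. Therefore $\alpha(1)\gtrapprox e^{-J}\gtrapprox\Delta$ by Lemma A.1.

By Lemma A.2(c), $\alpha(\Lambda^{-2})\le\exp(-(1-3/\Lambda)J_d(u))$. Hence
$$\frac{K\alpha(\Lambda^{-2})}{\alpha(1)^2}\lessapprox\exp\big(\log K+2J-(1-3/\Lambda)J_d(u)\big)\le\exp\big(\mathsf E(d,s)+9\kappa\big)\lessapprox\frac1\Delta.\qquad\square$$

## B Upper Bound Analysis

**Proof of Lemma 4.1.** Let the columns of $F_k$ be an orthonormal basis of $U_k^{\otimes j}$, and let $F=[F_k]_{k\in T}$. The Gram matrix $F^\top F$ has identity diagonal blocks. Its other blocks have norm at most $\nu^j$. Thus
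$$\|F^\top F-I\|\le|T|\nu^j.\tag{5}$$
The sum in the lemma equals $\|F^\top x^{\otimes j}\|^2$, which is at most $\|F^\top F\|$. $\square$

### B.1 The Gated Estimator

Write $t_i(W)=\|P_Wx_i\|^2$ and
$$\Phi(U)=\frac1{n\alpha(1)}\sum_i\sum_kf_i(U_k).$$

**Expectation.** Before clipping, each expert factor has mean $t_i(W)\in[0,1]$. Its centered sub-exponential norm is at most $C\sqrt{d+S_1}/S_1\le C\Lambda$, because $S\ge\sqrt d$. Clipping at $\Lambda^3$ therefore changes its mean by a negligible amount. By independence of the copies,
$$\mathbb Ef_i(W)=\alpha(t_i(W))\,\big(t_i(W)^m+\text{negligible}\big).$$

For $U\in\mathcal U$, Lemma 4.1 with $j=m-1$ and (3) give
$$\sum_kt_i(U_k)^m\le(1+D^{-10\kappa})\max_kt_i(U_k).$$
Since $\alpha$ is increasing and $1-t_i(W)=\operatorname{dist}^2(x_i,W)$,
$$\mathbb E\Phi(U)\le1-\mathcal L(U)+1/n.\tag{6}$$

For $\widetilde V$, the term $k=k_i$ has $t\ge1-\delta^2$. The total variation bound for a Gaussian shift gives $\alpha(t)\ge\alpha(1)-\sqrt S\delta^2$, and Lemma 4.2 gives $\alpha(1)\ge D^{-2\kappa}$. All other terms $\alpha(t)t^m$ are nonnegative. Thus
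$$\mathbb E\Phi(\widetilde V)\ge1-1/n.\tag{7}$$

**Fluctuation.** Put $H=\Lambda^{3m}$ and $\ell=\log|\mathcal W|+D$. We have $|f_i(W)|\le H$ and $\mathbb Ef_i(W)^2\le H^2\alpha(t_i(W))$. By Bernstein's inequality, with probability at least $1-2e^{-D}$, all $W\in\mathcal W$ satisfy
$$\Big|\sum_i\big(f_i(W)-\mathbb Ef_i(W)\big)\Big|\le CH\Big(\sqrt{\ell\sum\nolimits_i\alpha(t_i(W))}+\ell\Big).\tag{8}$$

Fix $U\in\mathcal U$ and $i$, and let $T=\{k:t_i(U_k)>\Lambda^{-2}\}$. Lemma 4.1 with $j=1$ gives $|T|\Lambda^{-2}\le1+2\mu|T|$, so $|T|\le2\Lambda^2$. By Lemma 4.2,
$$\sum_k\alpha(t_i(U_k))\le2\Lambda^2\alpha(1)+K\alpha(\Lambda^{-2})\lessapprox\frac{\alpha(1)^2}{\Delta}.$$
Sum (8) over $W=U_1,\dots,U_K$ and apply Cauchy–Schwarz. With $N=KdD/(n\Delta)$, this gives
$$\sup_{U\in\mathcal U}|\Phi(U)-\mathbb E\Phi(U)|\lessapprox\sqrt N+N.$$

Now $\Phi(\widehat V)\ge\Phi(\widetilde V)$, so (6) and (7) yield $\mathcal L(\widehat V)\lessapprox\sqrt N+N+1/n$. Since $\mathcal L\le1$ and $N\ge1/n$, we obtain $\mathbb E\mathcal L\lessapprox\sqrt N$. By (2), this also proves $\mathcal R_n\lessapprox\rho(n\Delta)$ under heavy noise.

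### B.2 Light Noise

Here $S^2/(d+S)\ge\Lambda^2/2$. Let $\widehat V$ maximize $\sum_i\max_k\|P_{U_k}y_i\|^2$ over $\mathcal U$.

Fix $U\in\mathcal U$. Put $e_{ik}=\operatorname{dist}^2(x_i,U_k)$, and let $e_i=\min_ke_{ik}$ be attained at $j_i$. Let
$$B_{ik}=P_{U_k}-P_{\widetilde V_{k_i}},\qquad \xi_{ik}=y_i^\top B_{ik}y_i-\mathbb E\,y_i^\top B_{ik}y_i.$$
The subtracted mean is at most $-Se_{ik}+S\delta^2$. Also $\|B_{ik}\|\le1$, $\|B_{ik}\|_F^2\le2d$ and $\|B_{ik}x_i\|^2\le\min\{1,2e_{ik}+2\delta^2\}$. Diagonalizing $B_{ik}$ gives
$$\log\mathbb Ee^{\lambda\xi_{ik}}\le4\lambda^2\big(d+S\|B_{ik}x_i\|^2\big)\qquad(|\lambda|\le1/4).\tag{9}$$

Let $R_i=\max_k(|\xi_{ik}|-S/20)_+$. We claim that
$$\max_k(\xi_{ik}-Se_{ik})\le-\tfrac12Se_i+\xi_{ij_i}\mathbf 1\{e_i\le1/5\}+2R_i.\tag{10}$$
If $e_i>1/5$, every term on the left is at most $-Se_i+S/20+R_i$, which suffices. If $e_i\le1/5$, the term $k=j_i$ is immediate. For $k\ne j_i$, Lemma 4.1 with $T=\{k,j_i\}$ gives $e_{ik}\ge0.4$. That term is then at most $-0.35S+R_i$, while the right side is at least $-0.15S+R_i$. This proves (10).

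Put $\ell=\log|\mathcal U|+D$. Apply (9) and Chernoff's bound with $\lambda=\min\{1/32,\sqrt{\ell/(nd)}\}$. With probability at least $1-e^{-\ell}$,
$$\sum_i\xi_{ij_i}\mathbf 1\{e_i\le1/5\}\le\frac S4\sum_ie_i+C\big(\ell+\sqrt{\ell nd}\big).\tag{11}$$

Next take $\lambda_0=S/(160(d+S))$. By (9),
$$\mathbb Ee^{\lambda_0R_i}\le1+2Ke^{-\lambda_0S/40}\le1+1/n.$$
So $\sum_iR_i\le(\ell+1)/\lambda_0$ with probability at least $1-e^{-\ell}$.

Take a union bound over $\mathcal U$. At $U=\widehat V$, optimality gives $\sum_i\max_ky_i^\top B_{ik}y_i\ge0$. Combining this with (10) and the two bounds above,
$$\mathcal L(\widehat V)\le C\Big(\frac{\ell}{nS}+\frac1S\sqrt{\frac{d\ell}{n}}+\frac{d\ell}{nS^2}\Big)$$
with probability at least $1-2e^{-D}$. The third term is the square of the second, and $\mathcal L\le1$, so it can be dropped. Since $\ell\lessapprox KdD$, we get $\mathbb E\mathcal L\lessapprox\rho(n)=\rho(n\Delta)$.

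### B.3 Observed Labels

Maximize $\sum_i\|P_{U_{k_i}}y_i\|^2$ over $\mathcal U$. The proof of (11) applies at every noise level with $j_i=k_i$, $e_i=e_{ik_i}$ and no indicator. Optimality then gives $\mathcal R_n^{\rm lab}\lessapprox\rho(n)$. This completes the proof of Theorem 4.3. $\square$

## C Lower Bound Analysis

In this section $D'$ denotes an ambient dimension in $[\lfloor D/2\rfloor,D]$. Densities and integrals are taken with respect to the standard Gaussian measure $\Pr_0$ on $\mathbb R^{D'}$.

Let $w$ be uniform on the unit sphere of a $j$-dimensional subspace $W$. The density of $\sqrt s\,w+z$ is
$$L_W(y)=\mathbb E_w\,e^{\sqrt s\langle w,y\rangle-s/2}.$$
It is an increasing function of $\|P_Wy\|^2$. By (F4),
$$\int L_W^2=\mathbb Ee^{s\langle w,w'\rangle}\le e^{s^2/(2j)},\tag{12}$$
where $w'$ is an independent copy of $w$. Let $\bar L_s$ be the average of $L_W$ over Haar $W$. It equals $L_{\mathbb R^{D'}}$.

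**Lemma C.1.** If $s\le\Lambda^2\sqrt d$, then $\Pr_0(\bar L_s<1/2)$ is negligible.

*Proof.* We have $s\le D^{1/2-\gamma}$ and $\bar L_s=T_a\bar L_{s/a^2}$. By (F3) and (12), for each fixed $q\ge2$,
$$\|\bar L_s-1\|_q^2\le e^{q^2s^2/(2D')}-1=O_q(D^{-2\gamma}).$$
Apply Markov's inequality with $q$ arbitrarily large. $\square$

We also use the following bound. Suppose an observation has a random density $p$, and $q$ is a fixed positive integrable function. Taking $q/\int q$ as the reference law and using $\log a\le a-1$, the mutual information between $p$ and the observation is at most
$$\mathbb E\int\Big(p\log\frac pq-p+q\Big)\le\mathbb E\int\frac{(p-q)^2}{q}.\tag{13}$$

### C.1 The Effective Mass

**Lemma C.2.** Assume heavy noise. Consider the semi-random model on $K$ independent Haar subspaces of dimension $d'\in\{d,d-b\}$ in $\mathbb R^{D'}$, with signal energy $s\le S$. Let $L_k$ be the density of component $k$, and let $\mathbb E_1$ denote expectation when $y$ comes from component 1. Then
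$$\mathbb E_1\min\{1,L_1/K\}\lessapprox\Delta\qquad\text{and}\qquad M\lessapprox\Delta.$$

*Proof.* The case $s=0$ is immediate, so let $s>0$. Put $\Delta'=e^{-\mathsf E(d',s)}\ge1/K$. By Lemma A.2(b), it suffices to prove both bounds with $\Delta'$.

**First bound.** For $v\in[1/K,1]$, the event $\{L_1>Kv\}$ says that the squared projection of $y$ on the first subspace exceeds $d'+u$, for some $u$. Let $\alpha$ and $\beta$ be its probabilities under component 1 and under $\Pr_0$. Since $\alpha\ge Kv\beta$,
$$v\alpha\le\min\{\alpha,\ \alpha^2/(K\beta)\}.$$
This is at most $C\Lambda\Delta'$ in each of three cases.

- If $u<0$, then $\beta\ge c$, and the minimum is at most $C/K$.
- If $u\ge0$ and $J_{d'}(u)\le3\log K$, use Lemma A.1 to bound $\alpha$ above and $\beta$ below, and compare with (1).
- If $u\ge0$ and $J_{d'}(u)>3\log K$, then either $J_{d',s}(u)\ge\log K$ or the second entry of (1) is negative. Either way, $\alpha\le e^{-J_{d',s}(u)}\le\Delta'$.

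Integrating over $v$ gives
$$\mathbb E_1\min\{1,L_1/K\}\le\frac1K+\int_{1/K}^1\frac{C\Lambda\Delta'}{v}\,dv\lessapprox\Delta'.$$

**Second bound.** By symmetry, $M=\mathbb E_1r_1$. Condition on $y$ and put $X_k=L_k(y)/\bar L_s(y)$. Then $X_2,\dots,X_K$ are i.i.d. copies of a variable $X$ with mean one, and $X_1$ has the size-biased law of $X$. Let
$$a=\mathbb E[\min\{1,X_1/K\}\mid y]=\mathbb E[X\min\{1,X/K\}],\qquad Z=\sum_{k\ge2}\min\{1,X_k/K\}.$$
We have $\mathbb EZ\ge(1-a)/2$ and $\operatorname{Var}Z\le a$. If $a\le1/2$, Chebyshev's inequality gives $\Pr(Z<1/8)\le64a$. On the event $Z\ge1/8$ we have $r_1\le8\min\{1,X_1/K\}$. So $\mathbb E[r_1\mid y]\le72a$, which is also trivially true if $a>1/2$.

The marginal density of $y$ is $\bar L_s$. Averaging over $y$,
$$M\le144\,\mathbb E_1\min\{1,L_1/K\}+72\Pr\nolimits_0(\bar L_s<1/2).$$
The first bound and Lemma C.1 finish the proof. $\square$

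**Proof of Lemma 5.1.** The upper bound is Lemma C.2 under heavy noise, and is trivial under light noise.

For the lower bound, fix an arrangement of coherence at most $\mu$. Take $u$ and $\alpha$ from Lemma 4.2 with $s=S$, and let $G_k=\{\|P_{V_k}y\|^2>d+u\}$. Then $\mathbb E[r_k\mathbf 1_{G_k}]=\alpha(1)/K$ and $\Pr(G_k)\le\alpha(1)/K+\alpha(\Lambda^{-2})$. Cauchy–Schwarz gives
$$\sum_k\mathbb Er_k^2\ge\frac{\alpha(1)^2}{\alpha(1)+K\alpha(\Lambda^{-2})}\gtrapprox\Delta.\qquad\square$$

### C.2 Information Needed to Cover Random Subspaces

**Lemma C.3.** Let $B_1,\dots,B_K$ be independent Haar subspaces of dimension $j\le d$ in $\mathbb R^{D'}$. Put $n_0=\lceil Kj/8\rceil$, and let $\zeta=(k_i,w_i)_{i\le n_0}$ be labels and unit vectors drawn from the semi-random model on them. There is a constant $c_0>0$ such that every random tuple $W$ of $K$ subspaces of dimension at most $d$ with $I(\zeta;W)\le c_0n_0D/8$ satisfies
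$$\frac1{n_0}\sum_{i\le n_0}\mathbb E\min_k\operatorname{dist}^2(w_i,W_k)\ge\frac18.$$

*Proof.* Let $H_i$ be the span of the earlier vectors with label $k_i$, and put $w_i^\perp=w_i-P_{H_i}w_i$. Then
$$\mathbb E\|P_{H_i}w_i\|^2=\frac{\mathbb E\dim H_i}{j}\le\frac{i-1}{Kj}\le\frac18.$$
So $\Pr(\|w_i^\perp\|^2<1/2)\le1/4$.

Call $i$ *caught* if $\|w_i^\perp\|^2\ge1/2$ and $\min_k\operatorname{dist}^2(w_i,W_k)\le1/4$. Let $Z$ count the caught indices.

First let $W$ be deterministic. The law of $\zeta$ is unchanged when all vectors with a given label are rotated together. So, given the earlier pairs, $k_i$ and $\|w_i^\perp\|$, the direction of $w_i^\perp$ is uniform in $H_i^\perp$. This space has dimension at least $D/3$.

If $i$ is caught, that direction has squared projection at least $1/2$ on one of the $K$ subspaces $P_{H_i^\perp}W_k$. Each has dimension at most $d=o(D)$. By concentration on the sphere, this has conditional probability at most $Ke^{-cD}\le e^{-c_0D}$. Hence $\mathbb Ee^{c_0DZ}\le2^{n_0}$.

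For random $W$, the Donsker–Varadhan inequality now gives
$$c_0D\,\mathbb EZ\le I(\zeta;W)+n_0\log2.$$
Thus $\mathbb EZ\le n_0/4$. In expectation, at least half of the indices therefore have $\min_k\operatorname{dist}^2(w_i,W_k)>1/4$. $\square$

### C.3 Proof of Theorem 5.2

The upper bounds are Theorem 4.3.

**The prior.** Split $\mathbb R^D$ into two coordinate halves. Let $A_k$ be Haar of dimension $d-b$ in the first half and $B_k$ Haar of dimension $b$ in the second, all independent. Put $V_k=A_k\oplus B_k$. The coherence is at most $\mu$ except with negligible probability.

Fix $h\in(0,S]$. Draw $k_i$ uniformly, and draw independent uniform unit vectors $a_i\in A_{k_i}$ and $w_i\in B_{k_i}$. Set
$$\sqrt S\,x_i=\sqrt{S-h}\;a_i+\sqrt h\;w_i.$$

**Reduction.** Apply the estimator to a random permutation of the sample. This preserves its Bayes risk and gives every index the same expected loss. Let $W_k$ be the projection of $\widehat V_k$ onto the second half. Then
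$$\operatorname{dist}^2(x_i,\widehat V_k)\ge\frac hS\operatorname{dist}^2(w_i,W_k).$$

Let $\zeta$ consist of the first $n_0=\lceil Kb/8\rceil\le n$ pairs $(k_i,w_i)$. Let $\iota$ be the mutual information between $B$ and one observation, given $A$. With or without observed labels,
$$I(\zeta;W)\le I(B;\text{data}\mid A)+I(\zeta;\text{data}\mid A,B)\le n\iota+n_0(\log K+h/2).$$
By Lemma C.3, there is a constant $c_1\in(0,1/4)$ such that the Bayes risk is at least $h/(8S)$ whenever
$$n\iota\le c_1KbD\qquad\text{and}\qquad h\le c_1D.\tag{14}$$
The minimax risk is at least the Bayes risk minus a negligible term.

**Observed labels, or light noise.** Even with labels, $\iota\le\int L_{B_1}\log L_{B_1}$, where $L_{B_1}$ has energy $h$. This is at most $h/2$ by convexity, and at most $h^2/(2b)$ by (12). Choose
$$h=\min\Big\{S,\ c_1\max\Big(\frac{KbD}{n},\sqrt{\frac{Kb^2D}{n}}\Big)\Big\}.$$
Since $n\ge Kb$, both conditions in (14) hold. Hence $\mathcal R_n\ge\mathcal R_n^{\rm lab}\gtrapprox\rho(n)$. This settles the labeled problem and the case of light noise.

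**Heavy noise.** Let $h\le\sqrt b$. The first half $y'$ of an observation is independent of $B$. Given $y'$, $A$ and $B$, the second half has density
$$p=\sum_kr_k(y')L_{B_k}.$$
Here $r_k$ is the responsibility in the semi-random model on $A$ with energy $S-h$. By Lemma C.2, $\mathbb E\sum_kr_k^2\le\bar M:=\Lambda^C\Delta$, uniformly in $h$.

The $B_k$ are independent. So, pointwise, $\mathbb E_Bp=\bar L_h$ and
$$\operatorname{Var}_Bp=\Big(\sum_kr_k^2\Big)\operatorname{Var}L_{B_1}.$$
Apply (13) conditionally on $(y',A)$ with $q=\max\{\bar L_h,1/2\}$. By (12) and Lemma C.1,
$$\iota\le2\bar M\big(e^{h^2/(2b)}-1\big)+\tfrac12\Pr\nolimits_0(\bar L_h<1/2)\le\frac{2\bar Mh^2}{b}+\text{negligible}.$$

Choose
$$h=\sqrt b\,\min\Big\{1,\ c_1\sqrt{\frac{KbD}{n\bar M}}\Big\}.$$
Then $h\le\sqrt d\le S$, and (14) holds. Under heavy noise $S\approx\sqrt b$, so $h/S\gtrapprox\rho(n\Delta)$ by (2). $\square$

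## D Analysis of the Semi-Random Model

### D.1 Proof of Theorem 6.1

**(a)** Use only $\lceil\Lambda^CKdD/\Delta\rceil\le D^{2\kappa+3}$ samples. Apply the gated estimator with $2\kappa+3$ in place of $\kappa$. For large $C$, Theorem 4.3 gives $\mathbb E\mathcal L=o(1)$.

Let $\epsilon_l=\mathbb E_x\min_k\operatorname{dist}^2(x,\widehat V_k)$, where $x$ is uniform on the unit sphere of $V_l$. Hoeffding's inequality and a union bound over $\mathcal U$ give $\mathbb E\frac1K\sum_l\epsilon_l=o(1)$.

We next show that $V_l$ is close to a single $\widehat V_k$. Draw independent uniform unit vectors $x,x'\in V_l$. Let $x''$ be the normalization of $x\pm x'$, with the sign of $\langle x,x'\rangle$. Then $x''$ is also uniform. Its inner products with $x$ and $x'$ are at least $1/\sqrt2$ in absolute value.

Two unit vectors within $1/10$ of different members of $\widehat V$ have absolute inner product at most $2\mu+1/5<1/\sqrt2$. So $x$ and $x'$ have the same nearest member, unless one of the three points is farther than $1/10$ from the union. That exception has probability at most $300\epsilon_l$. Fixing a best $x'$ gives an index $k(l)$ with
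$$\frac{\|P_{V_l}-P_{\widehat V_{k(l)}}\|_F^2}{2d}=\mathbb E_x\operatorname{dist}^2(x,\widehat V_{k(l)})\le301\epsilon_l.$$

For $l\ne l'$ we have $\|P_{V_l}-P_{V_{l'}}\|_F^2\ge2d(1-\mu^2)$. By the triangle inequality, $k(\cdot)$ is injective on the indices for which the left side above is at most $1/5$. Extend it from those indices to a permutation. This gives $\operatorname{err}(\widehat V)\le\frac{1505}K\sum_l\epsilon_l$.

**(b)** Apply the first bound in (13) with $p=\frac1K\sum_kL_k$ and $q=\max\{\bar L_S,1/2\}$. By symmetry, Jensen's inequality over $V_2,\dots,V_K$, and Lemma C.1,
$$I(V;y)\le\mathbb E_1\log(1+2L_1/K)+\text{negligible}.$$
Pointwise,
$$\log(1+2L_1/K)\le2\Lambda^4\min\{1,L_1/K\}+e^{-2\Lambda^4}L_1.$$
By (12), $\mathbb E_1L_1\le e^{\Lambda^4/2}$. Lemma C.2 now gives $I(V;y)\lessapprox\Delta$.

Apply Lemma C.3 with $j=d$, $B=V$ and *fresh* pairs $\zeta$. We have $I(\zeta;\widehat V)\le nI(V;y)$, which meets its hypothesis when $C$ is large. So a fresh signal has expected squared distance at least $1/8$ from the estimated union. That expectation is at most $\mathbb E\operatorname{err}(\widehat V)$. $\square$

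### D.2 A Polynomial-Time Estimator

**Lemma D.1.** In the semi-random model, $D^{O(1)}$ samples and time suffice to find, with probability $1-o(1)$, an arrangement satisfying $\|P_{V_k}-P_{\widehat V_k}\|\le1/D$ for all $k$ after relabeling.

*Proof.* Write $P_k=P_{V_k}$. Split an observation into $j$ equal copies as in Section 4, rescale each to have mean $x$, and take their tensor product. This estimates $x^{\otimes j}$ without bias, with second moment at most $(1+jD)^j$. So $D^{O(1)}$ samples give all moments of $x$ of order at most $2m+2$ to any prescribed inverse-polynomial accuracy. Hats below denote plug-in estimates.

**From one vector to its subspace.** Up to a known factor that is polynomially bounded in $D$, the moment $\mathbb E\langle v,x\rangle^{2m}$ equals $Q(v)=\sum_k\|P_kv\|^{2m}$. *Accept* a unit vector $v$ if $\widehat Q(v)\ge1-\mu^2/2$. Every unit vector within $1/D$ of some $V_k$ is accepted.

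Conversely, Lemma 4.1 and (3) show that an accepted $v$ has $\|P_kv\|^2\ge1-\mu^2$ for some $k$. Then $\|P_lv\|\le2\mu$ for $l\ne k$. Now
$$\frac{\nabla^2Q(v)}{2m}=\sum_l\Big(\|P_lv\|^{2m-2}P_l+(2m-2)\|P_lv\|^{2m-4}P_lvv^\top P_l\Big).$$
The term $l=k$ has range $V_k$ and nonzero eigenvalues at least $1/2$. The other terms have total norm at most $2mD^{-10\kappa}$. By the Davis–Kahan theorem, the top $d$-dimensional eigenspace of $\nabla^2\widehat Q(v)$ is within $1/D$ of $V_k$.

**Finding a vector near each subspace.** Draw $g\sim\mathcal N(0,I_D)$ and consider
$$G=\frac K\tau\,\mathbb E_x\big[\langle g,x\rangle^2\,x^{\otimes m}(x^{\otimes m})^\top\big]=\sum_k\|P_kg\|^2\,T_k.$$
The matrices $T_k$ are positive semidefinite, with ranges in $V_k^{\otimes m}$. By rotation invariance, they share a spectrum that does not depend on $g$. We choose $\tau$ so that $\|T_k\|=1$. Comparing trace and rank gives $\tau\ge d^{-m-1}$.

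Each $T_k$ is supported on symmetric tensors, and it commutes with the orthogonal maps of $V_k$ that fix $P_kg$. By the spherical harmonic decomposition, the symmetric tensors split into at most $(m+1)^2$ irreducible pieces under this group. Hence $T_k$ has at most $(m+1)^2$ distinct nonzero eigenvalues.

Put $\epsilon=D^{-5\kappa}$. With probability $1-o(1)$, we have $\|g\|^2\le2D$ and
$$\big|\|P_kg\|^2-\lambda\|P_lg\|^2\big|\ge\epsilon\quad\text{for all }k\ne l\text{ and all }\lambda\in\operatorname{spec}(T_l)\cup\{0\}.\tag{15}$$
To see this, choose a unit vector $e\perp V_l$ with $\|P_ke\|^2\ge1-\mu^2$, and condition on the part of $g$ orthogonal to $e$. The expression in (15) is then a quadratic in $\langle g,e\rangle$ with leading coefficient at least $1/2$. So each condition fails with probability $O(\sqrt\epsilon)$, and there are $O(K^2)$ conditions.

Take $F$ as in (5), for the arrangement $V$ and $j=m$. Then $G=F\Sigma F^\top$ with $\Sigma$ block diagonal. Replace $F$ by the isometry $\widetilde F=F(F^\top F)^{-1/2}$ to obtain $\widetilde G$. By (3) and (5), $\|F-\widetilde F\|\le D^{-10\kappa}$. With sufficiently accurate moments, it follows that $\|\widehat G-\widetilde G\|\le\epsilon D^{-3}$.

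Fix $k$. By Weyl's inequality, any orthonormal eigenbasis of $\widehat G$ contains a vector $\xi$ whose eigenvalue is within $\epsilon D^{-3}$ of $\|P_kg\|^2$. Then
$$\big\|(\widetilde G-\|P_kg\|^2I)\xi\big\|\le2\epsilon D^{-3}.$$
By (15), $\xi$ is within $2D^{-3}$ of the $k$-th block of $\widetilde G$, and so within $3D^{-3}$ of $V_k^{\otimes m}$.

Reshape $\xi$ as a $D\times D^{m-1}$ matrix. Its top singular value is at least $D^{-1/2}$. Its top left singular vector is therefore within $3D^{-5/2}$ of $V_k$.

The algorithm forms this singular vector for every member of the eigenbasis and keeps the accepted ones. It then computes their subspaces and removes near-duplicates. $\square$

### D.3 Proof of Theorem 6.2

**(a)** Here $\Delta=1$. Spend a vanishing fraction of the sample on Theorem 6.1(a), or on Lemma D.1 for polynomial time. Either gives $\widehat V$ of coherence at most $2\mu$ with $\operatorname{err}(\widehat V)=o(1)$, with probability $1-o(1)$. Assign each remaining sample to the $k$ that maximizes $\|P_{\widehat V_k}y\|$.

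With probability $1-o(1)$, a remaining signal is within $o(1)$ of the estimate matched to its true subspace. Its squared projection is then $1-o(1)$ on that estimate, and uniformly $o(1)$ on all the others.

Fix $a<1$ with $a^2(1+\eta)>1$. By (4), $S^2/(d+S)\to\infty$. So, by Chebyshev's inequality, the squared projection of $y$ on the matched estimate exceeds $d+aS$ with probability $1-o(1)$. By Lemma A.1, Lemma A.2(c) and (4), the probability that any other squared projection does so is at most
$$K\exp\big(-(1-o(1))\,a^2J_d(S)\big)=o(1).$$

**(b)** Choose $u$ with $J_d(u)=(1-\eta/2)\log K$. By (4), $(S/u)^2\le(1-\eta)/(1-\eta/2)<1$ and $u^2/(d+u)\to\infty$. Chebyshev's inequality gives $\alpha:=\Pr(\chi^2_d(S)>d+u)=o(1)$. For $\beta:=\Pr(\chi_d^2(0)>d+u)$, Lemma A.1 gives $K\beta\to\infty$.

Let $\lambda$ be the value of $L_k$ when $\|P_{V_k}y\|^2=d+u$. Then $\lambda\beta\le\alpha\le1$. Therefore
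$$\mathbb E\max_kr_k(y)=\frac1K\int\max_kL_k\le\frac\lambda K+\frac1K\sum_k\int L_k\mathbf 1\{L_k>\lambda\}\le\frac1{K\beta}+\alpha=o(1).$$

Given $V$ and the observations, the labels are independent. For each fixed permutation, the expected number of correct labels is at most $\sum_i\max_kr_k(y_i)$. By Hoeffding's inequality, maximizing over the $K!$ permutations adds at most $\sqrt{nK\log K}=o(n)$ in expectation. $\square$
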